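# A Short Proof of the Lifting Theorem for Prize-Collecting Cost Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the Lifting Theorem of Gupta, Könemann, Leonardi, Ravi and Schäfer, which carries the social cost guarantee of a Moulin mechanism over to a problem with penalties. The theorem assumes that the new cost shares are cross-monotonic and $\beta$-budget balanced, never exceed the penalties, and grow like the original shares until a penalty is first reached. It turns a guarantee of $\alpha$ into one of $(1+\alpha)\beta$.

We give a direct proof under the same hypotheses and obtain the smaller factor $\alpha+\beta-1$. The idea is to run the original mechanism on valuations capped just below the penalties.

We also give a self-contained analysis of the theorem's principal application, a 3-budget balanced and $O(\log^2 k)$-approximate mechanism for prize-collecting Steiner forest with $k$ players. This includes a one-paragraph proof that the underlying Steiner forest cost shares are $O(\log^2 k)$-summable.

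## 1 Introduction

### 1.1 Motivation

We study a provider who must decide which of $k$ players to serve and how much to charge them, without knowing what the service is worth to each. In a *prize-collecting* problem, the provider may leave a served player $i$ out of the shared solution and pay a penalty $\pi_i$ instead. In the Steiner forest problem, for instance, each player wants two terminals connected, and $\pi_i$ is the price of a private link between them.

Often a good mechanism is already known for the problem without penalties, and one would like to reuse its analysis. The Lifting Theorem of Gupta et al. [6, Theorem 4] makes this possible. Our purpose is to simplify its proof.

### 1.2 Cost-Sharing Mechanisms

A *Moulin mechanism* [8, 9] quotes a cost share to every player, removes a player who declines, and repeats until nobody declines. Two numbers describe its quality. The *budget balance* factor $\beta$ compares the service cost with the revenue. The *social cost* factor $\alpha$, due to Roughgarden and Sundararajan [12], compares the service cost plus the value of the removed players with the minimum of this sum.

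### 1.3 Our Results and Techniques

Our main result is a short proof of the Lifting Theorem with unchanged hypotheses and the factor $\alpha+\beta-1$ (Theorem 1).

The proof in [6] separates the players according to whether their valuation reaches their penalty. It shows that the mechanism is optimal on the first class. On the second class it couples the evictions of two mechanisms and appeals to order invariance. A decomposition lemma then combines the two guarantees.

We need neither the decomposition nor the coupling. Replacing each valuation $v_i$ by $\min(v_i,\pi_i)$ gives an instance without penalties that has the same optimal social cost. On this instance, with valuations lowered slightly to avoid ties, the original mechanism selects a set whose shares stay below the penalties. The prize-collecting mechanism must therefore serve all of that set. One inequality for the revenue, applied twice, finishes the proof.

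We then prove the Steiner forest result [6, Theorem 7] from first principles, for the same cost shares. Two further simplifications arise there. Competitiveness follows by counting how often a single walk crosses moat boundaries. Summability follows by cutting a tour of an optimal tree into short pieces, separately at each time.

| problem | budget balance | social cost in [6] | social cost here |
|---|---|---|---|
| under the hypotheses of Theorem 1 | $\beta$ | $(1+\alpha)\beta$ | $\alpha+\beta-1$ |
| submodular cost | $1$ | $2H_k+1$ | $2H_k$ |
| metric facility location | $3$ | $3(H_k+4)$ | $H_k+5$ |
| Steiner forest | $3$ | $O(\log^2k)$ | $2H_{2k}\ln k+5$ |

**Table 1** Guarantees for prize-collecting problems, where $H_n=\sum_{q=1}^n 1/q$. The first and last rows are proved in full below. The middle rows apply Theorem 1 to the methods constructed in [6, Sections 4 and 5], with the known values $\alpha=2H_k$ [2] and $\alpha=H_k+3$ [10, 11]. We do not reprove those ingredients.

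### 1.4 Related Work

The closest work is [6] and its conference version [5], and we know of no other proof of the Lifting Theorem. We keep their observation that penalties have no effect on the shares until one of them is reached. That a Moulin mechanism serves the largest set able to pay its shares is standard [8, 9]. Our accounting of the revenue follows the way Roughgarden and Sundararajan [12] derive social cost bounds from summability, and Lemma 6 below is their argument.

The Steiner forest shares are due to Könemann et al. [7], who build on the algorithm of Agrawal, Klein and Ravi [1]. The version with penalties comes from [5, 6], as does the induction over time that proves cross-monotonicity. We use the vertex radii and the degree count of Goemans and Williamson [4]. Doubling a tree outside one path is a familiar device from the path version of the traveling salesman problem.

Chawla, Roughgarden and Sundararajan [3] first proved the $O(\log^2k)$ bound without penalties. This order is optimal for Moulin mechanisms with constant budget balance [11]. Gupta et al. rely on [3] for that bound and give a separate $O(\log^3k)$ proof through tree embeddings [6, Section 7]. Like their proof, ours charges a harmonic sum to each cluster of nearby terminals. Our clusters need not be nested, and we do not classify or round death times.

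### 1.5 Organization of the Paper

Section 2 fixes the definitions. Section 3 contains the proof of the Lifting Theorem. Section 4 treats Steiner forests and is not needed for that proof.

## 2 Preliminaries

Let $U$ be a set of $k$ players. For a vector $x$ indexed by players, write $x(S)=\sum_{i\in S}x_i$. As in [6], cost functions are non-negative, non-decreasing and zero on the empty set.

### 2.1 Moulin Mechanisms

A *cost-sharing method* $\xi$ specifies a share $\xi_i(S)\ge0$ whenever $i\in S\subseteq U$. It is *cross-monotonic* if $\xi_i(S)\ge\xi_i(S')$ for $i\in S\subseteq S'$. For $\beta\geq 1$, it is *$\beta$-budget balanced* for a cost function $C$ if

$$C(S)/\beta\;\le\;\sum_{i\in S}\xi_i(S)\;\le\; C(S)\qquad\text{for all }S\subseteq U.$$

The left inequality is *cost recovery* and the right one is *competitiveness*.

The mechanism $M(\xi)$ starts with all players. While the current set $S$ contains a player $i$ whose bid is below $\xi_i(S)$, it evicts one such player. It serves the final set and charges the corresponding shares. Moulin [8] proved that $M(\xi)$ is group-strategyproof when $\xi$ is cross-monotonic. Accordingly, we take the bids to be the true valuations $v_i\ge0$.

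Call a set $B$ *affordable* if $\xi_i(B)\le v_i$ for all $i\in B$. The output of $M(\xi)$ is affordable by definition.

**Fact 1** *If $\xi$ is cross-monotonic, the output of $M(\xi)$ contains every affordable set $B$.*

*Proof* While the current set $S$ contains $B$, each $i\in B$ has $\xi_i(S)\le\xi_i(B)\le v_i$ and cannot be evicted. $\square$

### 2.2 Social Cost Approximation

The *social cost* of $S$ is $\Pi(S)=C(S)+v(U\setminus S)$, and $\Pi^*$ denotes its minimum. A mechanism is *$\alpha$-approximate* if on every instance its output has social cost at most $\alpha\Pi^*$. An instance consists of a subset of the players, which takes the role of $U$, together with their valuations. The hypothesis of the Lifting Theorem has the same meaning in [6], where Lemma 5 applies it to a subset of the players.

## 3 Lifting Technique

Let $\bar C$ be a cost function and let $\pi_i\ge0$, $i\in U$, be penalties. The prize-collecting cost function is

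$$C(S)=\min_{X\subseteq S}\bigl(\bar C(X)+\pi(S\setminus X)\bigr).$$

In particular, $C(S)\le\bar C(S)$.

As in [6], we consider methods that *grow over time*. This means that each share $\xi_i(S)$ is the final value of a continuous non-decreasing function $\tau\mapsto\xi_i^\tau(S)$ that starts at $0$.

**Theorem 1 (Lifting Theorem)** *Let $\xi$ and $\bar\xi$ be cross-monotonic methods that grow over time. Suppose that $\xi$ is $\beta$-budget balanced for $C$, that $M(\bar\xi)$ is $\alpha$-approximate for $\bar C$, and that every $S\subseteq U$ satisfies the following.*

1. *$\xi_i(S)\le\pi_i$ for all $i\in S$.*
2. *$\xi^\tau(S)=\bar\xi^\tau(S)$ for all $\tau<\tau_0$, where $\tau_0$ is the first time at which $\xi_i^\tau(S)=\pi_i$ for some $i\in S$, or $\infty$ if there is none.*

*Then $M(\xi)$ is $(\alpha+\beta-1)$-approximate for $C$. In particular, it is $(1+\alpha)\beta$-approximate.*

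*Proof* The hypotheses pass to subsets of the players, so it suffices to consider a run on $U$. Fix valuations $v$. Let $A$ be the output of $M(\xi)$ and let $p=\sum_{i\in A}\xi_i(A)$ be its revenue. Define

$$w_i=\min(v_i,\pi_i),\qquad \Phi(X)=\bar C(X)+w(U\setminus X).$$

Minimizing $\Pi$ amounts to choosing a set $X$ to serve jointly and paying either $\pi_i$ or $v_i$ for every other player. Hence $\Pi^*=\min_X\Phi(X)$.

*Step 1: the revenue.* Every $i\in A$ has $\xi_i(A)\le w_i$, by affordability and Property 1. Cross-monotonicity, competitiveness and $C(A\cap X)\le\bar C(X)$ therefore give, for every $X\subseteq U$,

$$p\;\le\sum_{i\in A\cap X}\xi_i(A\cap X)+w(A\setminus X)\;\le\;\bar C(X)+w(A\setminus X).\tag{1}$$

The right-hand side is at most $\Phi(X)$, so $p\le\Pi^*$.

*Step 2: a good subset of $A$.* Fix $\lambda\in(0,1)$. Run $M(\bar\xi)$ on $W=\{i:\pi_i>0\}$ with valuations $\lambda w$, and let $B$ be its output. Since $w$ vanishes outside $W$, the guarantee of $M(\bar\xi)$ gives, for every $X\subseteq U$,

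$$\lambda\Phi(B)\le\bar C(B)+\lambda w(W\setminus B)\le\alpha\bigl(\bar C(X\cap W)+\lambda w(W\setminus X)\bigr)\le\alpha\Phi(X).$$

Thus $\Phi(B)\le(\alpha/\lambda)\Pi^*$.

Every $i\in B$ satisfies $\bar\xi_i(B)\le\lambda w_i<\pi_i$. It follows that $\tau_0=\infty$ for the set $B$. Otherwise Property 2 and continuity would give a player with $\pi_i=\xi_i^{\tau_0}(B)=\bar\xi_i^{\tau_0}(B)\le\bar\xi_i(B)$. Hence $\xi_i(B)=\bar\xi_i(B)\le v_i$ for all $i\in B$, and Fact 1 shows that $B\subseteq A$.

*Step 3: the social cost.* A player evicted by $M(\xi)$ has $v_i<\pi_i$ by Property 1, so $v(U\setminus A)=w(U\setminus A)$. Since $B\subseteq A$, inequality (1) with $X=B$ yields $p+v(U\setminus A)\le\Phi(B)$. By cost recovery,

$$\Pi(A)\le\beta p+v(U\setminus A)\le(\beta-1)p+\Phi(B)\le\Bigl(\beta-1+\frac\alpha\lambda\Bigr)\Pi^*.$$

Letting $\lambda\to1$ completes the proof. $\square$

## 4 Prize-Collecting Steiner Forest Problem

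Let $G=(V,E)$ be a connected undirected graph with edge costs $c\ge0$ and shortest-path distance $d$. Player $i$ owns two terminals $s_i,t_i$. We regard the $2k$ terminals as distinct objects, even if several occupy the same vertex. Let $\bar C(S)$ be the least cost of a forest that connects $s_i$ to $t_i$ for every $i\in S$, and let $C$ be its prize-collecting version.

**Theorem 2** *The prize-collecting Steiner forest problem has a cross-monotonic, 3-budget balanced cost-sharing method $\xi$ for which $M(\xi)$ is $(2H_{2k}\ln k+5)$-approximate.*

### 4.1 Cost Share Definition

The *death time* of player $i$ is $d_i=d(s_i,t_i)/2$. Given $S\subseteq U$, we grow a radius $r_x$ for each vertex $x$ and a share $\xi_i^\tau$ for each $i\in S$, all starting at $0$. At time $\tau$:

- An edge $xy$ is *tight* if $r_x+r_y\ge c(xy)$. The *moats* are the vertex sets of the components of the graph on $V$ formed by the tight edges.
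- A player $i\in S$ and its two terminals are *active* if $\tau<d_i$ and $\xi_i^\tau<\pi_i$. A moat is active if it contains an active terminal.
- Radii in active moats grow at rate $1$, and the other radii stay fixed.
- Each active terminal adds to its owner's share at rate $1/a$, where $a$ is the number of active terminals in its moat.

The total share thus grows at a rate equal to the number of active moats. Rates change only when moats merge or a player becomes inactive. Both kinds of *event* are irreversible, so there are at most $|V|+k$ events.

Let $\xi(S)$ be the final shares, and let $\bar\xi(S)$ be the final shares when all penalties are infinite. Properties 1 and 2 of Theorem 1 hold by construction, since a share stops at its penalty and the two processes obey the same rules until this first happens.

An active moat *loads* each edge with exactly one end in it at rate $1$. As long as $x$ and $y$ lie in different moats, the accumulated load of $xy$ equals $r_x+r_y$ and is less than $c(xy)$. Afterwards it stays fixed. So no edge ever has more load than cost.

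**Lemma 1** *Two terminals at distance at most $2\tau$ that are active throughout $[0,\tau)$ lie in the same moat at time $\tau$.*

*Proof* Suppose not, and let $P$ be a shortest path between them. Their two moats load $P$ throughout $[0,\tau)$, so its load at time $\tau$ is at least $2\tau\ge c(P)$. But some edge of $P$ still joins different moats, so the load of $P$ is less than $c(P)$. $\square$

### 4.2 Cross-Monotonicity

**Lemma 2** *The methods $\xi$ and $\bar\xi$ are cross-monotonic.*

*Proof* We allow infinite penalties, so that both methods are covered. Let $S\subseteq S'$, and mark the run on $S'$ by primes. We claim that at all times $r_x\le r'_x$ for $x\in V$ and $\xi_i\ge\xi_i'$ for $i\in S$. Divide time at the events of both runs, and suppose the claim holds at the start of an interval.

Then each moat of the first run lies inside a moat of the second, and each player active in the first run is active in the second. During the interval, $r_x$ therefore grows no faster than $r'_x$. For a player active in the first run, $\xi_i$ grows at least as fast as $\xi'_i$. For any other $i\in S$, either the death time has passed and neither share grows, or $\xi_i=\pi_i$, which $\xi'_i$ never exceeds. Thus the claim holds up to the end of the interval. $\square$

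### 4.3 Competitiveness

**Lemma 3** *For every $S$, we have $\sum_{i\in S}\xi_i(S)\le C(S)$ and $\sum_{i\in S}\bar\xi_i(S)\le\bar C(S)$.*

*Proof* Again allow infinite penalties, and fix an optimal solution for $S$. The players whose penalties it pays have shares at most those penalties. Group the other players by the tree of the solution that connects them. It suffices to show that the group $R$ of a tree $T$ pays at most $c(T)$.

Choose $j\in R$ with the largest death time. Double the edges of $T$ outside its $s_j$–$t_j$ path. An Euler trail of the resulting graph is a walk that visits all of $T$ and has length at most $2c(T)-2d_j$.

Let $m(\tau)$ count the moats that contain an active terminal of $R$ at time $\tau$. The walk enters all but at most one of these moats, and it leaves all but at most one. Its load, counted with multiplicity, therefore grows at rate at least $2m(\tau)-2$. Hence

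$$\int_0^{d_j}\bigl(2m(\tau)-2\bigr)\,d\tau\le 2c(T)-2d_j .$$

No player of $R$ is active after $d_j$, so $R$ pays at most $\int_0^{d_j}m(\tau)\,d\tau\le c(T)$. $\square$

### 4.4 Cost Recovery

Build a forest $F_0$ by adding edges one at a time as they become tight, skipping those that close a cycle. Every moat induces a subtree of $F_0$. The ends of an edge of $F_0$ lie in different moats until the edge becomes tight, so its final load equals its cost.

Let $Q=\{i\in S:\xi_i(S)=\pi_i\}$. A player $i\in S\setminus Q$ is active throughout $[0,d_i)$. By Lemma 1, its terminals share a moat from time $d_i$ on. Let $F$ be the union of the $s_i$–$t_i$ paths of $F_0$ over $i\in S\setminus Q$. Buying $F$ and paying the penalties of $Q$ is a feasible solution.

**Lemma 4** *We have $c(F)\le2\sum_{i\in S}\xi_i(S)$. Consequently, $\xi$ is 3-budget balanced for $C$ and $\bar\xi$ is 2-budget balanced for $\bar C$.*

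*Proof* Fix a time and contract every moat. Since moats induce subtrees of $F_0$, the edges of $F$ between different moats form a forest. Discard its isolated nodes.

An inactive moat separates no pair $s_i,t_i$ with $i\in S\setminus Q$, because these terminals are active before $d_i$ and share a moat from then on. Each path defining $F$ thus crosses its boundary an even number of times, so an inactive moat is not a leaf. A forest has average degree at most $2$, and so the degrees of the active moats sum to at most twice their number.

The load of $F$ therefore grows at most twice as fast as the total share, which proves the inequality. The budget balance claims follow from Lemma 3, the bound $\pi(Q)\le\sum_{i\in S}\xi_i(S)$, and the fact that $Q=\emptyset$ for infinite penalties. $\square$

### 4.5 Summability

Put $\gamma=1+2H_{2k}\ln k$. In the terminology of [12], the next lemma says that $\bar\xi$ is $\gamma$-summable.

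**Lemma 5** *Order a set $S\subseteq U$ arbitrarily, and let $S_i$ consist of $i$ and its predecessors in $S$. Then $\sum_{i\in S}\bar\xi_i(S_i)\le\gamma\,\bar C(S)$.*

*Proof* Consider a tree of cost $L$ in an optimal forest for $S$, and let $R\subseteq S$ be the players it connects. It suffices to show that $\sum_{i\in R}\bar\xi_i(S_i)\le\gamma L$. If $L=0$, all these shares vanish, so assume $L>0$. Let $g(\tau)$ be the sum over $i\in R$ of the rate at which $i$'s share grows at time $\tau$ in the run on $S_i$. Then $g\le2k$, and $g(\tau)=0$ for $\tau\ge L/2$.

Fix $0<\tau<L/2$. Cut a tour of the tree, of length $2L$, into $\lceil L/\tau\rceil\le2L/\tau$ pieces of length at most $2\tau$. Assign each terminal of a player $i\in R$ with $d_i>\tau$ to one piece that visits it. List the terminals of each piece in the order of their owners.

Suppose the $q$-th terminal of a piece belongs to $i$. In the run on $S_i$, the first $q$ terminals of that piece are all present and active at time $\tau$. By Lemma 1 they share a moat, so the $q$-th terminal contributes at most $1/q$ to $g(\tau)$. Each piece thus contributes at most $H_{2k}$, and

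$$\sum_{i\in R}\bar\xi_i(S_i)=\int_0^{L/2}g(\tau)\,d\tau\le\int_0^{L/(2k)}2k\,d\tau+\int_{L/(2k)}^{L/2}\frac{2LH_{2k}}{\tau}\,d\tau=\gamma L.\qquad\square$$

### 4.6 Social Cost Approximation

**Lemma 6** *The mechanism $M(\bar\xi)$ is $(\gamma+2)$-approximate for $\bar C$.*

*Proof* Let $B$ be its output on a player set $W\subseteq U$, and let $S\subseteq W$. Order $S\setminus B$ in reverse order of eviction. When a player $i$ of this set is evicted, all its predecessors are still present. By cross-monotonicity, $v_i$ is less than the share of $i$ in the set consisting of $i$ and these predecessors. Lemma 5 now gives

$$v(S\setminus B)\le\gamma\,\bar C(S\setminus B)\le\gamma\,\bar C(S).$$

Budget balance, cross-monotonicity and the affordability of $B$ give

$$\bar C(B)\le2\sum_{i\in B}\bar\xi_i(B)\le2\,\bar C(S)+2\,v(B\setminus S).$$

Adding the two inequalities and the value of the players outside $B\cup S$, we obtain

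$$\bar C(B)+v(W\setminus B)\le(\gamma+2)\,\bar C(S)+2\,v(W\setminus S).\qquad\square$$

*Proof (Theorem 2)* Cross-monotonicity and budget balance are Lemmas 2 and 4. Properties 1 and 2 were checked in Section 4.1. By Lemma 6, Theorem 1 applies with $\alpha=\gamma+2$ and $\beta=3$. It gives the factor $\gamma+4=2H_{2k}\ln k+5$. $\square$

## 5 Conclusions

Capping the valuations at the penalties reduces the Lifting Theorem to the maximality of the set served by a Moulin mechanism, and it makes the loss additive.

Growth over time enters the proof through a single implication: if $\bar\xi_i(B)<\pi_i$ for all $i\in B$, then $\xi_i(B)\le\bar\xi_i(B)$ for all $i\in B$. Theorem 1 therefore also holds for methods with no notion of time, provided this implication replaces Property 2. We have not determined whether the factor $\alpha+\beta-1$ is best possible when $\alpha,\beta>1$.
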